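# Untrimmed ratio tests and the detection boundary under the invariance principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which changes in the mean can be detected if the errors are only known to be strictly stationary and to satisfy the functional central limit theorem, with long-run variance $\sigma^2>0$. Consider a single change of size $\Delta$ at distance $\kappa$ from the nearer end of a sample of size $n$. For nondecreasing $h_n$, the changes with $\kappa|\Delta|\ge\sigma h_n(\kappa)$ can be detected consistently under every such error sequence if and only if $\min_\kappa h_n^2(\kappa)/\kappa\to\infty$ and $\sum_\kappa h_n^{-2}(\kappa)$ is bounded. Thus, at an unknown location, the energy $\kappa\Delta^2/\sigma^2$ must be at least of order $\log n$, against $2\log\log n$ for independent normal errors. We also construct a ratio statistic, without trimming or bandwidth, which has a pivotal limit under the same two assumptions. For all these errors it detects energies $(\log n)^{1+\tau}$, $\tau>0$. It attains the sharp Gaussian boundary if $\kappa\ge\log n$ and the invariance principle holds with a suitable logarithmic rate. Finally, if $\Delta\to0$ and the energy is of larger order than $\log n$, the time of the change can be estimated at the classical rate $\sigma^2/\Delta^2$.

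## 1. Introduction

A change in the mean is hardest to find when it lies close to one end of the sample. We study this problem in the model
$$X_k=\mu_k+\epsilon_k,\qquad 1\le k\le n,$$
where we test
$$H_0:\quad \mu_1=\dots=\mu_n$$
against
$$H_A:\quad \mu_1=\dots=\mu_{k^*}\ne\mu_{k^*+1}=\dots=\mu_n\ \text{ for some }1\le k^*<n.$$
Let $S_k=\epsilon_1+\dots+\epsilon_k$. We write $\mathcal P$ for the class of laws of strictly stationary sequences such that
$$E\epsilon_k=0\tag{1.1}$$
and, for some $\sigma>0$,
$$n^{-1/2}S_{\lfloor nt\rfloor}\xrightarrow{\mathcal D[0,1]}\sigma W(t),\tag{1.2}$$
where $W$ is a Wiener process. The law of the errors is fixed as $n\to\infty$, while the change may depend on $n$. Put
$$\Delta=\mu_{k^*}-\mu_{k^*+1},\qquad \kappa=\min(k^*,n-k^*),\qquad \mathcal E=\kappa\Delta^2/\sigma^2 .$$
We call $\mathcal E$ the energy of the change.

Horváth, Horváth and Hušková [10] showed that ratios of CUSUM functionals give tests which need only (1.1) and (1.2). Their statistics are trimmed, and they prove consistency for $k^*=\lfloor n\theta\rfloor$ with $\delta<\theta<1-\delta$. In their Remark 1.1 they raise the problem of taking $\delta=0$. Other self-normalized tests are given in [6], [14] and [15].

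Much more is known under stronger assumptions. For independent normal errors the critical energy at an unknown location is $2\log\log n$; see Gao, Han and Zhang [7] for the order, and Verzelen et al. [16] for the constant and its dependence on the location. For dependent errors, changes near the ends are treated with weighted, Darling–Erdős or Rényi type statistics [5], [11]. Their limit theory uses a rate in (1.2) or a maximal inequality.

We ask what can be achieved under stationarity and (1.2) alone. We first construct an untrimmed ratio test, and then find the exact detection boundary of the class $\mathcal P$.

The difficulty is that about $\log n$ scales must be inspected, while (1.2) gives no error bound that can be summed over them. We therefore compare, at each scale, the first block of observations with the $m$ blocks that follow it. By stationarity, the probability that a given event occurs in the first block and in none of the others is at most $1/(m+1)$, and this bound can be summed. Andrews [1] compared an end block with other blocks in the case of a fixed and known block length.

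Let $n\ge8$, $J=\lfloor\log_2n\rfloor$ and $b_j=\lfloor n2^{-j}\rfloor$. For $3\le j\le J$ put
$$\lambda_j=\min\{j,\;J-j+3+\lfloor\log J\rfloor\},\qquad m_j=\lceil\lambda_j\log^3\lambda_j\rceil,\qquad \gamma_j=(\log\lambda_j)^{1/2}.$$
Then $(m_j+1)b_j\le n$. With $\bar X_n$ the sample mean, define
$$C_j(i)=\max_{b_{j+1}<k\le b_j}k^{-1/2}\Big|\sum_{t=ib_j+1}^{ib_j+k}(X_t-\bar X_n)\Big|,\qquad 0\le i\le m_j .$$
Divide the sample into three consecutive parts whose lengths differ by at most one. In each part, take the largest absolute partial sum of the observations centered at the mean of that part. Let $n^{1/2}D_n$ be the median of these three numbers. Our ratios are
$$R_j=\frac{\min\{C_j(0),\,m_j^{1/2}D_n\}}{D_n+\max_{1\le i\le m_j}C_j(i)},\qquad 
T_n=\frac{\max_{1\le k\le n}\big|\sum_{t\le k}(X_t-\bar X_n)\big|}{n^{1/2}D_n}.$$
Let $\tilde R_j$ be $R_j$ computed from $X_n,\dots,X_1$, with the same $D_n$. The test statistic is
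$$U_n=\max\Big\{1,\;T_n,\;\max_{3\le j\le J}R_j^{\gamma_j},\;\max_{3\le j\le J}\tilde R_j^{\gamma_j}\Big\},$$
with $U_n=1$ if $D_n=0$. It is invariant under changes of location and scale.

Let $B(t)=W(t)-tW(1)$. We define $U$ by the same formulas, with all $j\ge3$ and $\lambda_j=j$, after the following replacements:

- $C_j(i)$ becomes $\sup_{2^{-j-1}\le t\le2^{-j}}t^{-1/2}|B(i2^{-j}+t)-B(i2^{-j})|$, with $B(1-\cdot)$ in place of $B$ for $\tilde R_j$.
- $D_n$ becomes the median $D$, over $s=0,1/3,2/3$, of $\sup_{0\le t\le1/3}|B(s+t)-B(s)-3t(B(s+1/3)-B(s))|$.
- $T_n$ becomes $\sup_{0\le t\le 1}|B(t)|/D$.

**Theorem 1.1.** *If $H_0$ holds and the law of the errors is in $\mathcal P$, then $U_n\xrightarrow{\mathcal D}U$. Moreover, $U<\infty$ a.s.*

So the same critical values serve the whole class $\mathcal P$. The power improves automatically when the errors are better behaved. We consider the conditions
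$$E\max_{k\le N}|S_k|^p=O(N^{p/2})\quad\text{for some }p>2,\tag{1.3}$$
and, with suitable Wiener processes $W_N$,
$$\max_{k\le N}|S_k-\sigma W_N(k)|=O_P\big(N^{1/2}(\log N)^{-\nu}\big)\quad\text{for some }\nu>1/2.\tag{1.4}$$
Let
$$\Lambda=\log\min(n/\kappa,\;\kappa\log n),$$
and note that $\Lambda\le\log n$.

**Theorem 1.2.** *Assume that $H_A$ holds, the law of the errors is in $\mathcal P$ and $\mathcal E\to\infty$. Then $U_n\xrightarrow{P}\infty$ if, for some $\tau>0$, one of the following holds:*

*(i) $\mathcal E\ge\Lambda^{1+\tau}$;*

*(ii) (1.3) holds and $\mathcal E\ge\Lambda^{2/p+\tau}$;*

*(iii) (1.4) holds, $\kappa\ge\log n$ and $\mathcal E\ge(2+\tau)\log\Lambda$.*

We now turn to the detection boundary. Let $h_n$ be positive and nondecreasing on $\{1,\dots,\lfloor n/2\rfloor\}$, and let $H_A(h_n)$ consist of all changes with
$$\kappa|\Delta|\ge\sigma h_n(\kappa).$$
Fix an error law $P$. A sequence of tests is *consistent under $P$* if its level tends to 0 and its smallest power over $H_A(h_n)$ tends to 1. A sequence of sets of alternatives is *undetectable under $P$* if there is a subsequence of sample sizes along which the smallest power of any tests exceeds their level by at most $o(1)$. In the latter definition the tests may depend on $P$.

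**Theorem 1.3.** *The following statements are equivalent.*

*(a) There is one sequence of location and scale invariant tests which is consistent under every $P\in\mathcal P$.*

*(b) For every $P\in\mathcal P$ there is a sequence of tests which is consistent under $P$.*

*(c) We have*
$$\min_{1\le\kappa\le n/2}\frac{h_n^2(\kappa)}{\kappa}\to\infty\tag{1.5}$$
*and*
$$\sum_{1\le\kappa\le n/2}\frac1{h_n^2(\kappa)}=O(1).\tag{1.6}$$

*If (1.5) holds and (1.6) fails, then $H_A(h_n)$ is undetectable under some ergodic $P\in\mathcal P$ with finite variance.*

Take $h_n^2(\kappa)=\kappa e_n$. We see that the changes with $\mathcal E\ge e_n$ can be detected throughout $\mathcal P$ if and only if
$$\liminf_{n\to\infty}e_n/\log n>0 .$$
The sum in (1.6) is the one in the Hájek–Rényi inequality [8]. No inequality of that kind is assumed or used here.

The next result shows that the exponent in Theorem 1.2(ii) and the constant in Theorem 1.2(iii) are best possible, and that stationarity cannot be dropped.

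**Theorem 1.4.** *Let $\mathcal A(e_n)$ consist of the changes with $n^{1/4}\le k^*\le n^{1/2}$ and $\mathcal E\ge e_n$.*

*(i) If $p>2$, $e_n\to\infty$ and $e_n=o((\log n)^{2/p})$, then $\mathcal A(e_n)$ is undetectable under some $P\in\mathcal P$ satisfying (1.3) with this $p$.*

*(ii) If $0<\tau<2$, then $\mathcal A((2-\tau)\log\log n)$ is undetectable under independent standard normal errors.*

*(iii) Any sequence of changes with $k^*\ge n/2$ and $\kappa|\Delta|=o(n^{1/2})$ is undetectable under some nonstationary Gaussian sequence satisfying (1.1) and (1.2).*

Part (ii) is essentially contained in [16]; we include a short proof for completeness.

Our last result concerns the time of the change. The rate below is classical, and it is usually derived from a Hájek–Rényi inequality (cf. Bai [2]).

**Theorem 1.5.** *There is an estimator $\hat k_n$, depending only on the observations, with the following property. If $H_A$ holds, the law of the errors is in $\mathcal P$, $\Delta\to0$ and $\mathcal E/\log n\to\infty$, then*
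$$\hat k_n-k^*=O_P(\sigma^2/\Delta^2).$$

**Remark 1.1.** The Darling–Erdős test is not valid on $\mathcal P$, even if $\sigma$ is known. Suppose we reject when the maximal standardized CUSUM exceeds $c_n$, where $c_n\to\infty$ and $c_n^2=o(\log n)$. Choose $e_n$ with $c_n^2=o(e_n)$ and $e_n=o(\log n)$. By looking at the CUSUM at $k^*$, we see that the power against $\mathcal E\ge e_n$ tends to 1 under every $P\in\mathcal P$. Under the law given by Theorem 1.3, the level therefore tends to 1 along a subsequence.

**Remark 1.2.** The test in Theorem 1.3(a) depends on $h_n$, and its level tends to 0. It can therefore be combined with the test based on $U_n$ without changing the asymptotic level. The combined test attains both the boundary (1.5)–(1.6) and the bounds of Theorem 1.2. All our statements are asymptotic for a fixed error law, and we claim no uniformity over $\mathcal P$.

## 2. Applications

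We return to the two models of [10]. Let $\delta_i$ be independent and identically distributed with $E\delta_0=0$ and $0<E\delta_0^2<\infty$.

First let $\epsilon_k=\sum_{i\ge0}\alpha_i\delta_{k-i}$, where $\sum|\alpha_i|<\infty$ and $\sum\alpha_i\ne0$. By Hannan [9] this law is in $\mathcal P$, so Theorems 1.1, 1.2(i) and 1.5 apply without further conditions. If $E|\delta_0|^p<\infty$ for some $p>2$, then (1.3) follows from the inequalities of Minkowski and Burkholder. Suppose that also $\sum i|\alpha_i|<\infty$. Then $S_k-(\sum\alpha_i)(\delta_1+\dots+\delta_k)$ is the difference of two terms of a stationary sequence in $L^p$, and the Komlós–Major–Tusnády approximation gives (1.4). This covers stationary AR(1) errors with more than two moments.

Next let $\epsilon_k=\delta_kv_k$ and $v_k^2=\omega+\alpha\epsilon_{k-1}^2+\beta v_{k-1}^2$, where $\omega>0$, $\alpha,\beta\ge0$ and $\alpha E\delta_0^2+\beta<1$. This GARCH(1,1) sequence consists of stationary, ergodic, square integrable martingale differences, so its law is in $\mathcal P$ by [4, Theorem 23.1]. Suppose that, for some $p>2$, we have $E|\delta_0|^p<\infty$ and $E(\alpha\delta_0^2+\beta)^{p/2}<1$. Then replacing $\delta_0$ by an independent copy changes $\epsilon_k$ by a geometrically small amount in $L^p$. For such sequences Berkes, Liu and Wu [3] give a Wiener approximation with error $o(N^{1/p})$ a.s., and (1.4) follows.

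Finally, consider a change of fixed size $\Delta\neq0$. Since $\Lambda\le\log\kappa+\log\log n$, Theorem 1.2(i) shows that $U_n$ detects it under every $P\in\mathcal P$ as soon as $\kappa\ge(\log\log n)^{1+\tau}$ for some $\tau>0$. Without stationarity, a late change of the same size can be undetectable whenever $\kappa=o(n^{1/2})$.

## 3. Proofs

We may assume that $\sigma=1$ and that the longer segment has mean 0. The class $\mathcal P$ and conditions (1.3) and (1.4) are preserved by time reversal, so it is enough to treat the left end of the sample. There
$$X_t=\epsilon_t+\Delta I\{t\le\kappa\}.$$
We write $H=\kappa|\Delta|$, with $H=0$ under $H_0$. The letter $C$ denotes constants.

The first lemma is a form of the last visit decomposition behind Kac's recurrence theorem [12].

**Lemma 3.1.** *If $Y_0,Y_1,\dots$ are nonnegative, bounded and strictly stationary, then*
$$E\Big(Y_0-\max_{1\le i\le m}Y_i\Big)^+\le\frac1{m+1}E\max_{0\le i\le m}Y_i .$$

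*Proof.* With $\max\emptyset=0$ we have
$$\max_{0\le i\le m}Y_i=\sum_{r=0}^m\Big(Y_r-\max_{r<i\le m}Y_i\Big)^+ .$$
By stationarity the $r$th term has expectation $E(Y_0-\max_{1\le i\le m-r}Y_i)^+$. This is smallest for $r=0$. □

**Lemma 3.2.** *Let $w(b,m)=\max_{0\le i\le m}\max_{k\le b}|S_{ib+k}-S_{ib}|$. If (1.2) holds, then for every $x>0$*
$$\lim_{m\to\infty}\sup_{b\ge1}P\{w(b,m)>x(bm)^{1/2}\}=0 .$$

*Proof.* For any choice of $b=b(m)$ we have $N=(m+1)b\to\infty$. The variable $N^{-1/2}w(b,m)$ is at most the modulus of continuity of $N^{-1/2}S_{\lfloor Nt\rfloor}$ at $1/(m+1)$. This tends to 0 in probability, because the limit in (1.2) is continuous. □

*Proof of Theorem 1.1.* Let $Y_j(i)$ be $C_j(i)$ with $\epsilon_t$ in place of $X_t-\bar X_n$. It is strictly stationary in $i$, and
$$|C_j(i)-Y_j(i)|\le b_j^{1/2}|\bar X_n|\le2^{-j/2}n^{1/2}|\bar X_n|.\tag{3.1}$$
We first prove that for every $x>1$
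$$\lim_{r\to\infty}\limsup_{n\to\infty}P\Big\{\max_{r<j\le J}R_j^{\gamma_j}>x\Big\}=0.\tag{3.2}$$
Let $\Omega_K=\{1/K\le D_n\le K,\ n^{1/2}|\bar X_n|\le K\}$. By (1.2), $\liminf_nP(\Omega_K)\to1$ as $K\to\infty$. Fix $K$, take $r$ with $2^{-r/2}K\le1/(2K)$, and for $j>r$ put
$$Z_j(i)=1+2K\min\{Y_j(i),Km_j^{1/2}\}.$$
On $\Omega_K$, (3.1) shows that the numerator of $R_j$ is at most $Z_j(0)/(2K)$ and that its denominator is at least $\max_{1\le i\le m_j}Z_j(i)/(2K)$. Thus
$$\log R_j\le\log Z_j(0)-\max_{1\le i\le m_j}\log Z_j(i)\quad\text{on }\Omega_K .$$
Lemma 3.1 and Markov's inequality yield
$$P\{\Omega_K,\ R_j^{\gamma_j}>x\}\le\frac{\gamma_j\log(1+2K^2m_j^{1/2})}{(m_j+1)\log x}\le\frac{C(K,x)}{\lambda_j(\log\lambda_j)^{3/2}} .$$
Each integer occurs at most twice among the $\lambda_j$, and $\lambda_j\ge\min(r,\log J)$ for $j>r$. Since $\sum_\lambda\lambda^{-1}(\log\lambda)^{-3/2}<\infty$, we obtain (3.2). It also holds for $\tilde R_j$.

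Let $U_n^{(r)}$ and $U^{(r)}$ be defined using only $j\le r$. For large $n$ we have $\lambda_j=j$ for all $j\le r$. Since $D>0$ a.s., (1.2) and the continuous mapping theorem give $U_n^{(r)}\xrightarrow{\mathcal D}U^{(r)}$. Hence, for all but countably many $x>1$,
$$P\{U^{(r)}>x\}\le\liminf_nP\{U_n>x\}\le\limsup_nP\{U_n>x\}\le P\{U^{(r)}>x\}+\rho_r(x),$$
where $\rho_r(x)$ is nonincreasing in $x$ and tends to 0 as $r\to\infty$. As $U^{(r)}\uparrow U$, we get $P\{U_n>x\}\to P\{U>x\}$. Letting $x\to\infty$ also shows that $P\{U=\infty\}\le\rho_r(2)$ for every $r$. Since $U_n\ge1$ and $U\ge1$, the proof is complete. □

*Proof of Theorem 1.2.* At least two of the three parts defining $D_n$ contain no change, and the median of three numbers lies between any two of them. So $D_n$ and $1/D_n$ are $O_P(1)$.

By passing to subsequences we may assume that either $H/n^{1/2}\to\infty$ or $H=O(n^{1/2})$. In the first case the absolute CUSUM at $\kappa$ is at least $H/2-O_P(n^{1/2})$, so $T_n\xrightarrow P\infty$.

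In the second case $\kappa/n=H^2/(n\mathcal E)\to0$ and $\bar X_n=O_P(n^{-1/2})$. Choose $j$ with $b_{j+1}<\kappa\le b_j$. Then $j$, $\lambda_j$, $m_j$ and $\gamma_j$ tend to infinity. Moreover $j=\log_2(n/\kappa)+O(1)$ and $J-j=\log_2\kappa+O(1)$. So $\lambda_j$ is of the exact order $\Lambda$, and
$$m_j=\Lambda^{1+o(1)}.\tag{3.3}$$
Put $M=\max_{1\le i\le m_j}Y_j(i)$. The blocks with $i\ge1$ lie after the change, so (3.1) holds for them. Taking $k=\kappa$ in $C_j(0)$, we get
$$R_j\ge\frac{\min\{\mathcal E^{1/2}-O_P(1),\ m_j^{1/2}D_n\}}{M+D_n+o_P(1)} .$$
Since $k>b_j/2$ in the definition of $Y_j(i)$, Lemma 3.2 gives
$$M=o_P(m_j^{1/2}).\tag{3.4}$$
It is therefore enough to find $0<\eta<1$ such that
$$P\{M\le(1-\eta)\mathcal E^{1/2}\}\to1.\tag{3.5}$$
Indeed, then $P\{R_j\ge1+\eta/2\}\to1$, and so $R_j^{\gamma_j}\xrightarrow P\infty$.

In case (i), (3.5) follows from (3.3) and (3.4). In case (ii), stationarity gives $EM^p\le Cm_j$, so $M=O_P(m_j^{1/p})=o_P(\mathcal E^{1/2})$.

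In case (iii) we use (1.4) with $N=(m_j+1)b_j$. Since $\kappa\ge\log n$, we have $\Lambda\le2\log\kappa\le2\log N$. Replacing $S_k$ by $W_N(k)$ therefore changes $M$ by $O_P(m_j^{1/2}(\log N)^{-\nu})=o_P(1)$. The Gaussian concentration inequality gives
$$P\Big\{\sup_{1/2\le t\le1}t^{-1/2}|W(t)|>C+x\Big\}\le e^{-x^2/2},\qquad x>0 .$$
A union bound now yields $M\le(2\log m_j)^{1/2}+O_P(1)$, and (3.5) follows from (3.3). □

For Theorems 1.3 and 1.5 we use a median of block differences, as in Wu and Zhao [19]. Let $b=\lfloor n^{1/2}\rfloor$ and form $\lfloor n/(2b)\rfloor$ consecutive disjoint pairs of adjacent blocks of length $b$. Let $\xi_i$ be the absolute difference of the two block sums in the $i$th pair, divided by $(2b)^{1/2}$. Let $\hat\sigma_n$ be the median of the $\xi_i$ divided by the median of $|W(1)|$.

**Lemma 3.3.** *For every $P\in\mathcal P$ we have $\hat\sigma_n\xrightarrow P\sigma$, both under $H_0$ and under any sequence of alternatives $H_A$.*

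*Proof.* Under $H_0$, for fixed $r$, the variables $\xi_1,\dots,\xi_r$ converge in distribution to independent copies of $|W(1)|$. Hence
$$\limsup_{n}E\Big|\frac1r\sum_{i\le r}I\{\xi_i\le x\}-P\{|W(1)|\le x\}\Big|\le r^{-1/2}.$$
Split all the $\xi_i$ into groups of $r$ and a negligible remainder. By stationarity and the triangle inequality, the same bound holds for their empirical distribution function. As $r$ is arbitrary, this function converges in probability at every $x$, and so does the median. A change affects at most one $\xi_i$. □

Let $\mathcal L=\mathcal L_n$ be a nonempty set of integers. Let $1\le\beta_l\le n/2$, $l\in\mathcal L$, be integers with
$$\theta_n=\sup_l\beta_l4^{-l}\to0\qquad\text{and}\qquad\sum_l\beta_l4^{-l}=O(1).\tag{3.6}$$
Put $r_l=\lfloor4^l/\beta_l\rfloor$ and
$$G_l(i)=\max_{k\le\beta_l}\Big|\sum_{t=i\beta_l+1}^{i\beta_l+k}(X_t-\bar X_n)\Big| .$$
We call $l$ *low* if $4^l\le n/2$, in which case $(r_l+1)\beta_l\le n$, and *high* otherwise. We say that $l$ *signals* at the left end if
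$$G_l(0)>\hat\sigma_n2^l/4\quad\text{and, when $l$ is low,}\quad\max_{1\le i\le r_l}G_l(i)\le\hat\sigma_n2^l/8 .$$
Signals at the right end are defined from the reversed sample.

**Lemma 3.4.** *Let $P\in\mathcal P$ and assume (3.6).*

*(i) Under $H_0$, and under any sequence of alternatives, with probability tending to 1 no $l$ with $2^l\ge32H$ signals at either end.*

*(ii) Let $l=l_n\in\mathcal L$ satisfy $\kappa\le\beta_l$ and $2^l\le H$. If $l$ is high or $H\le(n/\theta_n)^{1/2}$, then with probability tending to 1, $l$ signals at the end nearer to the change.*

*Proof.* Centering at $S_n/n$ changes $G_l(i)$ by at most
$$\beta_l|S_n|/n\le2^l\theta_n^{1/2}n^{-1/2}|S_n|=2^lo_P(1),$$
uniformly in $l$ and $i$. The centered means contribute at most $H$ to the sum over any interval.

(i) Let $A_l(i)$ be the event $\{\max_{k\le\beta_l}|S_{i\beta_l+k}-S_{i\beta_l}|>3\cdot2^l/16\}$. By Lemma 3.3 and the two bounds above, the following holds with probability tending to 1, simultaneously for all $l$ with $2^l\ge32H$. If $l$ signals at the left end, then $A_l(0)$ occurs, and if in addition $l$ is low, then none of $A_l(1),\dots,A_l(r_l)$ occurs.

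We apply Lemma 3.1 to the indicators of these events. Since $\inf_lr_l\to\infty$ and $2^l\ge(\beta_lr_l)^{1/2}$, Lemma 3.2 bounds the total probability for low $l$ by
$$\sum_l\frac{P\{w(\beta_l,r_l)>3\cdot2^l/16\}}{r_l+1}\le o(1)\sum_l\beta_l4^{-l}=o(1).$$

Now let $l$ be high. If $\beta_l\le n\theta_n^{1/2}$, then $A_l(0)$ implies $\max_{k\le n\theta_n^{1/2}}|S_k|>n^{1/2}/8$. Otherwise $2^l\ge(\beta_l/\theta_n)^{1/2}\ge\theta_n^{-1/4}n^{1/2}$, and $A_l(0)$ implies $\max_{k\le n}|S_k|>\theta_n^{-1/4}n^{1/2}/8$. Neither event depends on $l$, and both have probability $o(1)$ by (1.2). The right end is treated in the same way.

(ii) Taking $k=\kappa$ gives $G_l(0)\ge H/2-O_P(\kappa^{1/2})\ge2^l(1/2-o_P(1))$. If $l$ is low, the blocks with $i\ge1$ lie after the change, and so
$$\max_{1\le i\le r_l}G_l(i)\le w(\beta_l,r_l)+2^lo_P(1)+\beta_lH/n .$$
The first term is $o_P(2^l)$ by Lemma 3.2. The last is at most $\theta_n4^l(n\theta_n)^{-1/2}\le\theta_n^{1/2}2^l$. □

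*Proof of Theorem 1.3.* Clearly (a) implies (b). Let $\mathcal L$ consist of those $l$ for which $2^l\le h_n(\kappa)<2^{l+1}$ for some $\kappa$, and let $\beta_l$ be the largest such $\kappa$. Since $h_n$ is nondecreasing, $\beta_l\ge\kappa$ implies $2^{l+1}>h_n(\kappa)$. Hence
$$\sum_\kappa h_n^{-2}(\kappa)\le\sum_l\beta_l4^{-l}=\sum_\kappa\sum_{l:\beta_l\ge\kappa}4^{-l}\le\frac{16}3\sum_\kappa h_n^{-2}(\kappa).\tag{3.7}$$
Also $\theta_n\le4\max_\kappa\kappa/h_n^2(\kappa)$.

*(c) implies (a).* Under (c), condition (3.6) holds. We reject if some $l$ signals at either end, or if
$$\max_{k\le n}\Big|\sum_{t\le k}(X_t-\bar X_n)\Big|>\hat\sigma_n\theta_n^{-1/4}n^{1/2}.\tag{3.8}$$
The level tends to 0 by Lemmas 3.3 and 3.4(i) and by (1.2). Take any sequence of alternatives in $H_A(h_n)$. When $H>(n/\theta_n)^{1/2}$, (3.8) holds with probability tending to 1. Otherwise Lemma 3.4(ii) applies to the $l$ with $2^l\le h_n(\kappa)<2^{l+1}$. This proves (a).

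*(b) implies (c).* If (1.5) fails, then along a subsequence $H_A(h_n)$ contains changes of bounded energy. For independent normal errors their total variation distance from $H_0$ stays away from 1, so (b) fails.

Assume now that (1.5) holds and (1.6) fails. We add to white noise a stationary family of waves which look like changes when they are cut off by the start of the sample. The waves form coboundaries, a familiar source of counterexamples in limit theory (cf. [17]).

*Step 1: construction.* For every interval $[2^i,2^{i+1})$, keep in $\mathcal L$ only the smallest $l$ for which $\beta_l$ lies in this interval. This retains at least half of $\sum\beta_l4^{-l}$, and afterwards $\sum1/\beta_l\le2$.

Let $\eta_s=4^{-s}$ for $s\ge1$. By (3.7) we can choose $n_1<n_2<\dots$ such that, for $n=n_s$,
$$\theta_n\le1\qquad\text{and}\qquad\eta_s\sum_l\beta_l4^{-l}\ge2s.\tag{3.9}$$
Fix $s$, write $\eta=\eta_s$, and use the set $\mathcal L$ belonging to $n_s$. Put $d_l=2^{l+2}/\beta_l$ and
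$$g_l(t)=d_l\big(I\{-\beta_l<t\le0\}-I\{-2\beta_l<t\le-\beta_l\}\big).$$
Let $\pi_l(u)$, $l\in\mathcal L$, $u\in\mathbb Z$, be independent Poisson variables with means $\eta4^{-l}$, and set
$$\zeta_t^{(s)}=\sum_l\sum_u\pi_l(u)g_l(t-u).$$
This sequence is stationary and has mean 0. Its variance is $32\eta\sum1/\beta_l\le64\eta$. Take these sequences independent for different $s$ and put
$$\epsilon_t=\chi_t+\sum_{s\ge1}\zeta_t^{(s)},$$
where the $\chi_t$ are standard normal and independent of each other and of the waves. The series converges in $L^2$. Being a shift-equivariant function of an i.i.d. sequence, $\{\epsilon_t\}$ is strictly stationary and ergodic.

*Step 2: condition (1.2).* Fix $s$ and $N\ge1$. Let $M_l$ be the largest absolute partial sum over $[1,k]$, $k\le N$, of the $l$th component of $\zeta^{(s)}$. With $x_l=\eta N4^{-l}$, we claim that
$$EM_l\le C2^l\min(x_l,x_l^{1/4}),\tag{3.10}$$
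where $C$ is absolute.

Suppose that $\beta_l>N$. Then $x_l\le1$. At most $3\beta_l$ values of $u$ give a wave meeting $[1,N]$, and each wave contributes at most $Nd_l$. So $EM_l\le12\cdot2^lx_l$.

Suppose that $\beta_l\le N$. The sum $\sum_{t\le k}g_l(t-u)$ lies in $[-2^{l+2},0]$, and it vanishes unless $k<u<k+2\beta_l$. Cover $[1,N+2\beta_l]$ by at most $3N/\beta_l$ consecutive intervals of length $2\beta_l$. Let $Q_i$ be the sum of the $\pi_l(u)$ over the $i$th interval. Then $M_l\le2^{l+3}\max_iQ_i$. Each $Q_i$ is Poisson with mean $2\eta\beta_l4^{-l}\le1$, so $EQ_i^4\le15EQ_i$. Also $\sum_iEQ_i\le6x_l$. Using $E\max_iQ_i\le(\sum_iEQ_i^q)^{1/q}$ with $q=1$ and $q=4$, we obtain (3.10).

The right side of (3.10) equals $C(\eta N)^{1/2}\min(x_l^{1/2},x_l^{-1/4})$, and the $x_l$ belong to a geometric sequence. Summing over $l$ gives
$$N^{-1/2}E\max_{k\le N}\Big|\sum_{t=1}^k\zeta_t^{(s)}\Big|\le C\eta_s^{1/2}\quad\text{for all }N\text{ and }s.$$
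For fixed $s$ the left side is $O(N^{-1/4})$ by (3.10), because $\mathcal L$ is finite. By dominated convergence its sum over $s$ tends to 0 as $N\to\infty$. Thus (1.2) holds with $\sigma=1$.

*Step 3: undetectability.* Let $n=n_s$, and let $\mathcal U$ be the set of pairs $(l,u)$ with $\beta_l/2<u\le\beta_l$. For such a pair and $t\ge1$ we have
$$g_l(t-u)=d_lI\{t\le u\}\qquad\text{and}\qquad ud_l>2^{l+1}>h_n(\beta_l)\ge h_n(u).$$
So increasing $\pi_l(u)$ by one adds to the sample a change belonging to $H_A(h_n)$.

The variable $Q=\sum_{(l,u)\in\mathcal U}\pi_l(u)$ is Poisson, and by (3.9) its mean $\rho$ is at least $s$. Choose $(l,u)\in\mathcal U$ with probability $E\pi_l(u)/\rho$ and increase $\pi_l(u)$ by one. The new law of the Poisson variables has density $Q/\rho$ with respect to the old one. Hence the average power of any test against these alternatives exceeds its level by at most $E|Q/\rho-1|\le s^{-1/2}$. This proves the last statement of the theorem, and shows that (b) fails. □

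*Proof of Theorem 1.4.* (i) We repeat the construction with $\eta=\eta_s=2^{-ps}$. For $n=n_s$, let $\beta$ run through the powers of 2 in $[2n^{1/4},n^{1/2}]$. The waves $g_\beta$ now have amplitude $d_\beta=(2e_n/\beta)^{1/2}$, and the Poisson means are $a_\beta=\eta e_n^{-p/2}/\beta$. A wave with $\beta/2<u\le\beta$ gives a change in $\mathcal A(e_n)$. The mean $\rho$ in Step 3 is of the order $\eta e_n^{-p/2}\log n$. We can therefore choose $n_s$ with $\rho\ge s$ and $e_{n_s}\ge1$, and Step 3 applies.

It remains to check (1.2) and (1.3). The sum $F_\beta(u)=\sum_{t=1}^Ng_\beta(t-u)$ is nonzero for at most $4\beta$ values of $u$, and $|F_\beta(u)|\le d_\beta\min(N,\beta)$. So for $q=2$ and $q=p$,
$$\sum_{\beta,u}a_\beta|F_\beta(u)|^q\le C\eta\sum_\beta\min(\beta,N^2/\beta)^{q/2}\le C\eta N^{q/2}.$$
Rosenthal's inequality gives $E|\sum_{t=1}^N\zeta_t^{(s)}|^p\le C\eta N^{p/2}$. For a stationary sequence and $p>2$, such a bound for all $N$ implies the same bound for the maximal partial sum, up to a factor depending only on $p$ (Móricz [13]). Since $\sum\eta_s^{1/p}<\infty$, (1.3) follows. The same bound shows that the terms with $s>s_0$ contribute at most $C2^{-s_0}N^{1/2}$ in $L^p$ to the maximal partial sum. For fixed $s$, the partial sums of $\zeta^{(s)}$ are differences of terms of a stationary sequence in $L^p$, so their maximum is $O_P(N^{1/p})$. This gives (1.2).

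(ii) Let $a^2=(2-\tau)\log\log n$, $r=\lceil\log n\rceil$ and $\kappa_i=\lceil n^{1/4}\rceil r^i$. Let $M$ be the largest $i$ with $\kappa_i\le n^{1/2}$, so that $\log M\sim\log\log n$. For $1\le i\le M$ consider the change at $\kappa_i$ of size $a\kappa_i^{-1/2}$.

Removing the shift from the first $\kappa_{i-1}$ observations moves the mean vector by $ar^{-1/2}\to0$ in Euclidean norm. So it changes the law by $o(1)$ in total variation. The modified shifts have disjoint supports. Their likelihood ratios $L_i$ are therefore i.i.d. under $H_0$, with $EL_i^q\le\exp(q(q-1)a^2/2)$ for $q>1$. Choose $1<q\le2$ with $q(2-\tau)<2$. The von Bahr–Esseen inequality [18] gives
$$E\Big|\frac1M\sum_{i\le M}(L_i-1)\Big|^q\le CM^{1-q}\exp(q(q-1)a^2/2)\to0,$$
which proves the claim.

(iii) Choose $n_s$ with $n_{s+1}\ge4n_s$ such that the corresponding values $\kappa_s$ and $\Delta_s$ satisfy $\kappa_s|\Delta_s|\le s^{-2}n_s^{1/2}$. With independent standard normal variables $\chi_t$ and $\chi_s'$, put
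$$\epsilon_t=\chi_t+\sum_ss\chi_s'\Delta_sI\{n_s-\kappa_s<t\le n_s\}.$$
The expected maximal partial sum of the second term up to time $N$ is at most $\sum_{n_s\le2N}s^{-1}n_s^{1/2}=o(N^{1/2})$. So (1.1) and (1.2) hold. For $n=n_s$ the change amounts to shifting $\chi_s'$ by $\pm1/s$, which alters the law by at most $1/s$ in total variation. □

*Proof of Theorem 1.5.* We construct the estimator in three steps. If a step is not well defined, we put $\hat k_n=1$.

*Step 1: a window containing the change.* Let $\mathcal L=\{l:4^l\ge\log n\}$ and $\beta_l=\min(\lfloor4^l/\log n\rfloor,\lfloor n/2\rfloor)$. Then (3.6) holds. Let $\hat l$ be the largest $l$ that signals. The window consists of the
$$L=\min\big(n,\lfloor4^{\hat l}(\log n)^{-1/2}\rfloor\big)$$
observations at an end where $\hat l$ signals.

Define $l^*$ by $2^{l^*}\le H<2^{l^*+1}$. Since $H^2=\kappa\mathcal E$, for large $n$ we have $l^*\in\mathcal L$ and $\beta_{l^*}\ge\kappa$. If $l^*$ is low, then $H\le(2n)^{1/2}$. So Lemma 3.4 gives $l^*\le\hat l\le l^*+5$ with probability tending to 1.

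For these six values of $l$, the statistic $G_l(0)$ at the end farther from the change is at most $\beta_lH/n+o_P(2^l)$. Outside an event of probability $o(1)$, a signal there forces $\beta_l\ge n/10$, and then $L=n$. Hence, with probability tending to 1, the window is $[1,L]$ with $2\kappa\le L\le CH^2(\log n)^{-1/2}$. By (1.2), the sums of the errors over subintervals of the window are uniformly $o_P(H)$.

*Step 2: the two means.* On the window, fit a function with levels $\tilde\mu_1,\tilde\mu_2$ and one jump at $\tilde k$, by minimizing the largest absolute sum of residuals over subintervals. The fitted and the true cumulative means then differ by $o_P(H)$ uniformly.

Fix $0<\eta<1$, and note that $\kappa\to\infty$. The second difference of the true cumulative mean at $k^*$, with step $\lfloor\eta\kappa\rfloor$, has absolute value $\lfloor\eta\kappa\rfloor|\Delta|\sim\eta H$. That of the fitted cumulative mean vanishes if $|\tilde k-k^*|\ge\eta\kappa$. Therefore $\tilde k-k^*=o_P(\kappa)$. Comparing slopes on intervals of length about $\kappa/2$ on both sides, we see that $\tilde\mu_1$ and $\tilde\mu_2$ are within $o_P(|\Delta|)$ of the two true means.

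*Step 3: classification of blocks.* Let $b$ be the smallest power of 2 with $b\ge\max\{1,16\hat\sigma_n^2/(\tilde\mu_1-\tilde\mu_2)^2\}$. Cut the sample into blocks of length $b$, ignoring the remainder. Label a block 1 or 2 according to whether its average is closer to $\tilde\mu_1$ or to $\tilde\mu_2$. Let $\hat k_n$ be a multiple of $b$ which minimizes the number of labels 2 before it plus the number of labels 1 after it.

With probability tending to 1, $b$ is one of the at most two powers of 2 in $[15/\Delta^2,33/\Delta^2]$. It is therefore enough to treat each of these nonrandom values. Call a block bad if the average of its errors exceeds $|\Delta|/3$ in absolute value. With probability tending to 1, every wrongly labelled block of constant mean is bad.

Let $k_0$ be the first multiple of $b$ with $k_0\ge k^*$, and let $I_1,I_2,\dots$ indicate which of the blocks after $k_0$ are bad. If $\hat k_n=k_0+Mb$, then comparison with $k_0$ shows that $I_1+\dots+I_M\ge M/2$. Let $A_1,A_2,\dots$ be the averages of the $I_i$ over successive groups of $r$. If $M\ge4r$, the average of $A_1,\dots,A_{\lceil M/r\rceil}$ is at least $2/5$. The maximal ergodic inequality, applied to the stationary sequence $(A_i-1/5)^+$, bounds the probability that this happens for some $M$ by $5E(A_1-1/5)^+$.

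Since $b\to\infty$, (1.2) shows that along subsequences $I_1,\dots,I_r$ converge to independent Bernoulli variables. Their success probability is at most $P\{|W(1)|>15^{1/2}/3\}<1/5$. Thus $\limsup_nE(A_1-1/5)^+\le r^{-1/2}$. The blocks before $k^*$ are treated in the same way. As $r$ is arbitrary, $\hat k_n-k^*=O_P(\Delta^{-2})$. □
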